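\documentclass[a4paper,11pt]{article}
\usepackage[left=2cm,right=2cm,top=2.54cm,bottom=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\K}{\mathcal K}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\begin{center}
\Large\textbf{Forward algorithms and lower bounds for\\ Markov stopping games with a finite maturity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study zero-sum stopping games with a finite maturity and payoffs in $[0,1]$, driven by a continuous-time Markov chain with $n$ states. If the payoff at maturity equals the stopping payoff of the sup-player, a forward algorithm computes the value within $\eps$ in time polynomial in the input length and in $\ln(1/\eps)$. For an arbitrary payoff at maturity we give a nested forward algorithm. When the rates and the maturity are bounded and $\ln n\ll\ln(1/\eps)\le n^{o(1)}$, its cost is
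\[
\exp\Big((1+o(1))\sqrt{2\,\ln n\,\ln(1/\eps)}\Big)
\]
times a polynomial in the input length. In this range the exponent is sharp, including the constant. It gives unconditionally the worst-case number of time intervals needed in an $\eps$-optimal stopping region, and under the Strong Exponential Time Hypothesis no algorithm has a smaller constant. Both lower bounds already hold for one-player problems on acyclic chains in which the stopping payoff and the payoff at maturity differ at a single state.
\end{abstract}

\section{Introduction}

In this paper, a sup-player and an inf-player observe a continuous-time Markov chain $(X_s)_{s\ge0}$ with generator $\Q=(Q(x,y))_{x,y\in E}$ on a set $E$ of $n\ge2$ states, and either of them may end the game before a maturity $T$. When the remaining time is $t\le T$, they choose stopping times $\tau$ and $\gamma$ with values in $[0,t]$, and the sup-player receives
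\begin{equation}\label{payoff}
R_{t,x}(\tau,\gamma)\coloneqq\E_x\Big[\e^{-\beta\tau}\psi(X_\tau)\one_{\{\tau\le\gamma,\ \tau<t\}}+\e^{-\beta\gamma}\phi(X_\gamma)\one_{\{\gamma<\tau\}}+\e^{-\beta t}g(X_t)\one_{\{\tau=\gamma=t\}}\Big].
\end{equation}
Here $\beta\ge0$, and the payoffs satisfy $0\le\psi\le g\le\phi\le1$. The game has a value
\[
V(t,x)=\sup_\tau\inf_\gamma R_{t,x}(\tau,\gamma)=\inf_\gamma\sup_\tau R_{t,x}(\tau,\gamma),
\]
and we ask what it costs to compute $V$ within $\eps\in(0,1/2]$. We write
\[
\Lambda\coloneqq\max\Big\{1,\ \big\lceil T\big(\beta+2\max_x|Q(x,x)|\big)\big\rceil\Big\}.
\]
In statements about running time the data and $\eps$ are rational, $N$ is their total binary length, and time is counted in bit operations.

Without a maturity and with $\beta>0$, the question has a good answer. Le \cite{Le} computes the value with at most $n^2$ linear systems, extending the forward algorithm of Irle \cite{Irle} and Miclo \& Villeneuve \cite{MV}; compare also Bokanowski, Maroso \& Zidani \cite{BMZ} for policy iteration with two obstacles. However, the contracts which motivate these games usually expire. The case $g=\psi$ corresponds to American options and to the game options of Kifer \cite{Kifer}. The case $g\ne\psi$ arises when something is paid only at maturity, such as the face value of a convertible bond, see e.g.\ S\^{\i}rbu \& Shreve \cite{SS}. The stopping sets now move with time, and there is no finite backward induction.

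For American options on finite chains, an algorithm based on the exercise boundary was given by Eriksson \& Pistorius \cite{EP}. The closest complexity bounds that we know are those of Fearnley, Rabe, Schewe \& Zhang \cite{FRSZ}, for the related games in which the players control the jump rates. Using Picard iterates on short intervals, they obtain running times proportional to $\eps^{-1/2}$, $\eps^{-1/3}$ and $\eps^{-1/4}$. They also define iterates of every order $k$ and bound their number of pieces by a quantity exponential in $k$, which they did not expect to be tight. Optimal controls switch finitely often (Miller \cite{Miller}), and exact comparison of the one-player value with a threshold is decidable under Schanuel's conjecture (Majumdar, Salamati \& Soudjani \cite{MSS}). These results leave open how the cost really depends on $\eps$.

We show that the answer depends on the payoff at maturity. If $g=\psi$, then $V(T,\cdot)$ can be computed within $\eps$ in time polynomial in $N$, for arbitrary rates and maturity (Theorem \ref{theo:first}). For arbitrary $g$ it can be computed in time $\Lambda HN^{O(1)}$, where
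\begin{equation}\label{H}
H\coloneqq\exp\sqrt{2\ell\,\ln\big(4000\,n\sqrt\ell\big)},\qquad \ell\coloneqq\ln(12\Lambda/\eps)
\end{equation}
(Theorem \ref{theo:main}). This grows more slowly than any power of $1/\eps$. If $\Lambda$ is bounded and
\begin{equation}\label{range}
n\to\infty,\qquad \ln n=o\big(\ln(1/\eps)\big),\qquad \ln\ln(1/\eps)=o(\ln n),
\end{equation}
then $H$ equals
\begin{equation}\label{law}
\exp\Big((1+o(1))\sqrt{2\,\ln n\,\ln(1/\eps)}\Big).
\end{equation}
Our main result is that \eqref{law} cannot be improved, in two senses.
\begin{itemize}
\item For $\Lambda\le2$ and in the range \eqref{range}, the worst-case number of time intervals which an $\eps$-optimal stopping region needs at one state is given by \eqref{law}. At accuracy $\eps=n^{-a}$, with $a\ge32$ fixed, this number is $n^{\sqrt{2a}+O(1)}$ (Theorem \ref{theo:intervals}). No complexity assumption is needed.
\item Under the Strong Exponential Time Hypothesis, no algorithm computes the value within $\eps$ in time $N^{O(1)}\exp\big(c\sqrt{\ln n\ln(1/\eps)}\big)$ with $c<\sqrt2$, even when $\Lambda=2$ (Theorem \ref{theo:SETH}).
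\end{itemize}
The examples behind both statements have one active player, an acyclic chain, $T=1$, $\beta=0$, and $g=\psi$ at all states but one. Changing the payoff at maturity at a single state therefore turns a polynomial problem into an NP-hard one. We make no claim that the dependence on $\Lambda$ is optimal.

Let us summarize where \eqref{law} comes from. Suppose that $V$ is known within $e$ by a polynomial on some time interval. One integration gives $V$ within about $he$ on a subinterval of length $h$, but it creates about $n$ new kinks. After $j$ rounds there are about $n^j$ pieces, so at no extra cost we may take $h\approx n^{-j}$, provided that we restart from an accurate value on each piece. Such a value is available because we move forward in $t$. After $k$ rounds we have $n^k$ pieces and the error is about $n^{-(1+2+\dots+k)}\approx n^{-k^2/2}$. The use of piecewise polynomial Picard iterates comes from \cite{FRSZ}. Optimizing their bounds over $k$ would give the constant $2$ in front of $\sqrt{\ln n\ln(1/\eps)}$, and the nested restarts lower it to $\sqrt2$.

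For the lower bounds, we build chains in which each further jump multiplies the number of oscillations of $V$ by almost $n$. Layered constructions with many oscillations are familiar from Kawamura's work on differential equations \cite{Kaw} and Telgarsky's on neural networks \cite{Tel}. Here all weights must be nonnegative, the only nonlinearity is an obstacle, and each multiplication may use only one layer, since otherwise the constant is lost.

Section \ref{sec:settings} collects the basic facts about $V$. Section \ref{sec:algo} presents the two algorithms and some consequences. Section \ref{sec:examples} contains the examples and the lower bounds.

\section{Settings and basic results}\label{sec:settings}

We use the supremum norm on $\R^E$ and the induced norm on matrices. Let $L\coloneqq\Q-\beta I$, so that $T\|L\|\le\Lambda$. Let $\K\coloneqq\{f\in\R^E:\psi\le f\le\phi\}$ and $\Pi f\coloneqq\psi\vee(f\wedge\phi)$. We consider Lipschitz maps $U:[0,T]\to\K$ such that, for almost every $t$ and every $x$,
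\begin{equation}\label{VI}
\begin{cases}
U'(t,x)\le LU(t,x)&\text{if }U(t,x)>\psi(x),\\
U'(t,x)\ge LU(t,x)&\text{if }U(t,x)<\phi(x).
\end{cases}
\end{equation}
This says that $LU-U'$ lies in the normal cone of $\K$ at $U$. A solution exists for every initial value in $\K$, by the theory of Lipschitz perturbations of maximal monotone operators (Brezis \cite[Chapter III]{Brezis}). Since the derivative of a Lipschitz function vanishes almost everywhere on a level set, $U'(t,x)\in\{0,LU(t,x)\}$ almost everywhere. Hence $\|U'\|\le\|L\|$.

\begin{lemma}\label{lem:stab}
Let $U$ and $\widetilde U$ solve \eqref{VI} for two discounted generators $L$ and $\widetilde L$. Then
\[
\|U(t)-\widetilde U(t)\|\le\|U(0)-\widetilde U(0)\|+t\|L-\widetilde L\|.
\]
\end{lemma}
\begin{proof}
Let $\Delta(t)\coloneqq\max_x(U-\widetilde U)(t,x)$. For almost every $t$ with $\Delta(t)>0$, we have $\Delta'(t)=(U-\widetilde U)'(t,x)$ at a maximizer $x$. There $U>\psi$ and $\widetilde U<\phi$, so
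\[
\Delta'(t)\le L(U-\widetilde U)(t,x)+(L-\widetilde L)\widetilde U(t,x)\le\|L-\widetilde L\|,
\]
because $Lf\le0$ at a positive maximum of $f$. We conclude by exchanging the two solutions.
\end{proof}

A \emph{region} is a closed set $D\subset[0,T]\times E$. Its \emph{size} is the largest number of connected components of a section $D_x\coloneqq\{t:(t,x)\in D\}$. With remaining time $t$, it defines the stopping time
\[
h(D)\coloneqq\inf\{s\in[0,t]:(t-s,X_s)\in D\}\wedge t.
\]
The region is \emph{$\eps$-optimal} for the sup-player if $R_{T,x}(h(D),\gamma)\ge V(T,x)-\eps$ for all $x$ and $\gamma$. The definition for the inf-player is symmetric.

\begin{lemma}\label{lem:verif}
The solution $U$ of \eqref{VI} with $U(0)=g$ is the value $V$. For $\eps\ge0$, any regions $D$ and $S$ with
\[
\{U=\psi\}\subset D\subset\{U\le\psi+\eps\},\qquad\{U=\phi\}\subset S\subset\{U\ge\phi-\eps\}
\]
are $\eps$-optimal for the sup-player and the inf-player respectively.
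\end{lemma}
\begin{proof}
For a stopping time $\zeta\le t$, Dynkin's formula reads
\begin{equation}\label{DF}
\E_x\big[\e^{-\beta\zeta}U(t-\zeta,X_\zeta)\big]=U(t,x)+\E_x\Big[\int_0^\zeta\e^{-\beta s}(LU-U')(t-s,X_s)\,ds\Big].
\end{equation}
Take $\zeta=h(D)\wedge\gamma$. Before $\zeta$ we have $U>\psi$, so the integrand is nonnegative. The payoff in \eqref{payoff} is at least $\e^{-\beta\zeta}U(t-\zeta,X_\zeta)-\eps$. Thus $R_{t,x}(h(D),\gamma)\ge U(t,x)-\eps$. In the same way $R_{t,x}(\tau,h(S))\le U(t,x)+\eps$. The case $\eps=0$ gives $U=V$.
\end{proof}

By changing the unit of time, we assume from now until the end of Section \ref{sec:algo} that $T=\Lambda$ and $\|L\|\le1$. For $\delta\in(0,1]$, set
\[
P\coloneqq I+\delta L,\qquad\Phi f\coloneqq\Pi(Pf),\qquad v_i\coloneqq\Phi^ig.
\]
The matrix $P$ is substochastic, so $\Phi$ is monotone and nonexpansive.

\begin{lemma}\label{lem:euler}
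For all $t\le T$, we have $\|V(t)-v_{\lfloor t/\delta\rfloor}\|\le2\Lambda\delta$.
\end{lemma}
\begin{proof}
Let $U$ solve \eqref{VI} with $U(0)=f$. The map $W(t)\coloneqq\Pi(f+tLf)$ satisfies \eqref{VI} with the constant $Lf$ on the right-hand side. Hence, coordinatewise and almost everywhere, $|U-W|'\le\|LU(t)-Lf\|\le t$. This gives $\|U(\delta)-\Phi f\|\le\delta^2/2$. Since $\Phi$ is nonexpansive, $\|V(i\delta)-v_i\|\le i\delta^2/2\le\Lambda\delta/2$. Finally, $V$ is $1$-Lipschitz.
\end{proof}

The sequence $(v_i)$ will be much too long to compute term by term. To skip over it we use the following fact. If $p$ is a real polynomial of degree at most $j$, the truth value of ``$p(i)>0$'' changes at most $j$ times as $i$ runs through a finite interval of integers (subtract a small positive constant and count roots). For rational $p$, these changes can be located in polynomial time by root isolation, see \cite[Chapter 10]{BPR}.

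\section{The algorithms}\label{sec:algo}

\subsection{First case: $g=\psi$}

Here $v_1\ge v_0$, so the sequence $(v_i)$ is nondecreasing. Take $\delta\coloneqq1/\lceil4\Lambda/\eps\rceil$ and $Z\coloneqq\Lambda/\delta$. By Lemma \ref{lem:euler}, it suffices to compute $v_Z$ within $\eps/2$.

We maintain an index $i$, a vector $f$, a tolerance $\eta$ and a partition $E=D\cup C\cup S$. Initially
\[
i=0,\qquad f=\psi,\qquad D=E,\qquad\eta=\tfrac\eps2\,(5Z^2)^{-(2n+1)}.
\]
Let $A$ be the affine map given by $Au=\psi$ on $D$, $Au=Pu$ on $C$ and $Au=\phi$ on $S$. Call $u$ \emph{admissible} if $Pu\le\psi$ on $D$ and $Pu\le\phi$ on $C$. While $i<Z$, we perform one of two steps.
\begin{enumerate}
\item If $f$ is not admissible, move one violating state from $D$ to $C$, or from $C$ to $S$.
\item If $f$ is admissible, let $f_0\coloneqq f$, and let $f_j$ denote an approximation of $A^jf$ within $\eta$, computed when needed. Find by bisection an index $j\in[1,Z-i]$ such that $f_{j-1}$ is admissible, and either $f_j$ is not admissible or $i+j=Z$. Replace $(i,f,\eta)$ by $(i+j,f_j,5Z^2\eta)$.
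\end{enumerate}
As in \cite{Irle,MV,Le}, states move in one direction only.

\begin{theorem}\label{theo:first}
Suppose that $g=\psi$. Then both players have optimal regions of size at most $1$, and the above algorithm computes $V(T)$ within $\eps$ in time polynomial in $N$.
\end{theorem}
\begin{proof}
Letting $\delta\to0$ in Lemma \ref{lem:euler} shows that $V$ is nondecreasing in $t$. With Lemma \ref{lem:verif}, this gives the first claim. For the second, we show that the algorithm preserves
\begin{equation}\label{inv}
\|f-v_i\|\le\eta,\qquad Pv_i\ge\psi-\eta\ \text{ on }C,\qquad Pv_i\ge\phi-\eta\ \text{ on }S.
\end{equation}
This is immediate for Step 1. For Step 2, observe that if $v_i-\theta\le u\le\bar u+\theta$ for some $\theta\ge0$ and some admissible $\bar u$, then
\begin{equation}\label{close}
\|Au-\Phi u\|\le\theta+\eta.
\end{equation}
Indeed, $Pu\le\psi+\theta$ on $D$, $\psi-\eta-\theta\le Pu\le\phi+\theta$ on $C$, and $Pu\ge\phi-\eta-\theta$ on $S$.

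Taking $u=v_i$ and $\bar u=f$ gives $Av_i\ge v_{i+1}-2\eta\ge v_i-2\eta$. The linear part of $A$ is substochastic, so $a_l\coloneqq A^lv_i$ satisfies $a_{l+1}\ge a_l-2\eta$ and $\|a_l-f_l\|\le2\eta$ for all $l$. It follows that
\[
\forall l<j,\qquad v_i-2Z\eta\le a_l\le f_{j-1}+2Z\eta.
\]
By \eqref{close}, $\|a_{l+1}-\Phi a_l\|\le(2Z+1)\eta$ for $l<j$. Therefore
\[
\|f_j-v_{i+j}\|\le2\eta+Z(2Z+1)\eta\le5Z^2\eta.
\]
The other two inequalities in \eqref{inv} persist because $(v_i)$ is nondecreasing.

Step 1 occurs at most $2n$ times, and every Step 2 but the last is followed by a Step 1. So Step 2 occurs at most $2n+1$ times, and $\eta\le\eps/2$ at the end. The numbers $Z$ and $\eta$ have polynomial length. After adding a constant coordinate, $A$ is a substochastic matrix of order $n+1$. Thus $f_j$ is obtained in polynomial time by repeated squaring with downward rounding, since each squaring at most doubles the previous error.
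\end{proof}

\subsection{Second case: arbitrary $g$}

Let $k$ be the least positive integer with $(2kn)^{k(k+1)/2}\ge12\Lambda/\eps$, and set
\[
K\coloneqq8kn,\qquad\delta\coloneqq\frac{K^{-k}}{\lceil8\Lambda/\eps\rceil},\qquad e_0\coloneqq1,\qquad e_{j+1}\coloneqq4K^{-(j+1)}e_j.
\]
The sequence $(e_j)$ is decreasing, and
\begin{equation}\label{ek}
e_k\le(K/4)^{-k(k+1)/2}\le\frac{\eps}{12\Lambda}.
\end{equation}
We cut $[0,T]$ into $8\Lambda$ blocks of $r\coloneqq1/(8\delta)$ steps each, and describe the treatment of one block. Let $f\in\K$ be its initial vector and let $z_i\coloneqq\Phi^if$ for $0\le i\le r$.

The algorithm keeps one current index $c$ and one current vector $u\in\K$, shared by all calls and initially equal to $0$ and $f$. A call $\textsc{Sweep}(j,[a,b),p)$ is entered with $c=a$ and returns with $c=b$. Here $j\le k$ is its \emph{level}, $[a,b)$ is an interval of integers, and $p$ is an $\R^E$-valued polynomial. We start with $\textsc{Sweep}(0,[0,r),f)$.

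\medskip\noindent\textbf{Level $j=k$.} Record $([a,b),p)$. Replace $u$ by the result of the iteration
\begin{equation}\label{leaf}
u\leftarrow\Pi\big(u+\delta Lp(i)\big),\qquad i=a,\dots,b-1.
\end{equation}
Round its coordinates to multiples of $\delta e_k$, apply $\Pi$, and set $c\coloneqq b$.

\medskip\noindent\textbf{Level $j<k$.} For $i\in[a,b)$, the \emph{sign} of a state $x$ at $i$ is $+$ if $Lp(i)(x)>e_j$, is $-$ if $Lp(i)(x)<-e_j$, and is $0$ otherwise. While $c<b$, do the following.

Call $x$ \emph{rising} if its sign at $c$ is $+$ and $u(x)<\phi(x)-e_{j+1}$. Call it \emph{falling} if its sign at $c$ is $-$ and $u(x)>\psi(x)+e_{j+1}$. Define the polynomial
\[
q(i)(x)\coloneqq\begin{cases}u(x)+\delta\sum_{l=c}^{i-1}Lp(l)(x)&\text{if $x$ is rising or falling},\\ u(x)&\text{otherwise}.\end{cases}
\]
Let $c'$ be the least integer greater than $c$ for which one of the following holds:
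\begin{enumerate}[label=(\alph*)]
\item $c'=b$;
\item $c'\delta$ is a multiple of $K^{-(j+1)}$;
\item some state has different signs at $c'-1$ and $c'$;
\item $q(c')(x)\ge\phi(x)$ for a rising $x$, or $q(c')(x)\le\psi(x)$ for a falling $x$.
\end{enumerate}
Then call $\textsc{Sweep}(j+1,[c,c'),q)$.

\medskip
Only calls of level $k$ modify $c$ and $u$ themselves. This is why every level restarts from a vector of full accuracy.

\begin{proposition}\label{prop:acc}
Throughout the algorithm, the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|u-z_c\|\le2c\delta e_k\le e_k/4$.
\item In each call $\textup{\textsc{Sweep}}(j,[a,b),p)$, the degree of $p$ is at most $j$, and $\|p(i)-z_i\|\le e_j$ for $i\in[a,b)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We argue by induction on the operations performed. Both statements hold at the start. In a call of level $k$, each step of \eqref{leaf} adds at most $\delta e_k$ to the error by (ii), and so does the final rounding. This preserves (i).

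Consider now the creation of $q$ in a call of level $j<k$. By the induction hypothesis and rule (b),
\begin{equation}\label{three}
\|Lp(i)-Lz_i\|\le e_j\ \text{ on }[a,b),\qquad\|u-z_c\|\le\frac{e_{j+1}}4,\qquad(c'-c)\delta e_j\le\frac{e_{j+1}}4.
\end{equation}
Fix a state $x$. Its sign is constant on $[c,c')$. If the sign is $0$, then $z_i(x)$ moves by at most $2\delta e_j$ per step, so $|z_i(x)-u(x)|\le3e_{j+1}/4$ on $[c,c')$.

If the sign is $+$, then $Lz_i(x)>0$ on $[c,c')$, and hence
\[
\forall i\in[c,c'],\qquad z_i(x)=\phi(x)\wedge\Big(z_c(x)+\delta\sum_{l=c}^{i-1}Lz_l(x)\Big).
\]
When $x$ is not rising, this lies between $z_c(x)\ge u(x)-e_{j+1}/4$ and $\phi(x)\le u(x)+e_{j+1}$. When $x$ is rising, \eqref{three} gives
\begin{equation}\label{rise}
\forall i\in[c,c'],\qquad\big|z_i(x)-\phi(x)\wedge q(i)(x)\big|\le e_{j+1}/2,
\end{equation}
and $q(i)(x)<\phi(x)$ for $c\le i<c'$ by rule (d). The sign $-$ is symmetric. Thus (ii) holds for the new call.
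\end{proof}

The next result shows that the restarts do not make us meet the same kink repeatedly.

\begin{proposition}\label{prop:count}
In one block there are at most $K^j$ calls of level $j$.
\end{proposition}
\begin{proof}
Consider a call of level $j<k$. The sign of a state $x$ changes at most $2j$ times, so $[a,b)$ splits into at most $2j+1$ runs of constant sign. We claim that $x$ triggers rule (d) at most once per run.

Suppose that it does so while rising. By \eqref{rise}, $z_{c'}(x)\ge\phi(x)-e_{j+1}/2$. This inequality persists until the end of the run, because $z_i(x)$ is nondecreasing there. By Proposition \ref{prop:acc}(i), we have $u(x)\ge\phi(x)-3e_{j+1}/4$ at every later restart in the run, so $x$ is no longer rising. The falling case is symmetric.

Rules (a), (c) and (d) therefore end at most $1+2jn+(2j+1)n\le K/2$ subcalls of our call. Rule (b) applies at most $K^{j+1}/8$ times in the whole block. If there are at most $K^j$ calls of level $j$, there are thus at most $K^{j+1}/2+K^{j+1}/8$ calls of level $j+1$.
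\end{proof}

We treat the blocks in order, each starting from the final vector of the previous one. For $t<T$, let $\widehat V(t)$ be the value of the recorded polynomial at the step $\lfloor t/\delta\rfloor$. Let $\widehat V(T)$ be the last vector $u$.

\begin{theorem}\label{theo:main}
For every $g\in\K$, we have $\|\widehat V(t)-V(t)\|\le\eps/2$ for all $t\in[0,T]$. The algorithm records at most $64\Lambda knH$ polynomials of degree at most $k=O(\sqrt\ell)$, where $H$ and $\ell$ are given by \eqref{H}. For rational data it runs in time $\Lambda HN^{O(1)}$.
\end{theorem}
\begin{proof}
Since $\Phi$ is nonexpansive, the errors at the ends of the blocks add up. By Proposition \ref{prop:acc} and \eqref{ek},
\[
\|\widehat V(t)-v_{\lfloor t/\delta\rfloor}\|\le8\Lambda\cdot e_k/4+e_k\le\eps/4.
\]
Lemma \ref{lem:euler} contributes another $\eps/4$.

By Proposition \ref{prop:count}, there are at most $8\Lambda K^k$ records and $16\Lambda K^k$ calls. We check that $K^{k-1}\le H$. This is clear if $k=1$. Otherwise let $\Theta\coloneqq2(k-1)n\ge4$. The minimality of $k$ gives $k-1\le\sqrt{2\ell/\ln\Theta}$, so $k=O(\sqrt\ell)$ and $\Theta\le2.5\,n\sqrt\ell$. Since $K\le8\Theta$ and $\ln8\le1.5\ln\Theta$,
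\[
\big((k-1)\ln K\big)^2\le2\ell\,\frac{(\ln\Theta+\ln8)^2}{\ln\Theta}\le2\ell\,(\ln\Theta+3.5\ln8)\le2\ell\ln\big(4000\,n\sqrt\ell\big).
\]

It remains to bound the work per call. The vector $u$ has polynomial length because it is rounded. Each polynomial comes from such vectors by at most $k$ multiplications by $\delta L$ and summations, so it has polynomial length too. The index $c'$ is found from the sign changes of $O(n)$ polynomials. Finally, \eqref{leaf} need not be run step by step. For each $x$, the interval $[a,b)$ splits into at most $k+1$ parts on which $Lp(i)(x)$ is always positive or always nonpositive. On each part, the iteration amounts to adding the whole sum and projecting once.
\end{proof}

\subsection{Auxiliary results and discussions}

\subsubsection{Recovering the stopping regions.}

\begin{cor}\label{cor:regions}
In every game, with real or rational data, both players have $\eps$-optimal regions of size $O(\Lambda n\ell H)$.
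\end{cor}
\begin{proof}
Take the closures of $\{\widehat V\le\psi+\eps/2\}$ and $\{\widehat V\ge\phi-\eps/2\}$. They satisfy the conditions of Lemma \ref{lem:verif}, by Theorem \ref{theo:main} and the continuity of $V$. Each record contributes at most $k+1$ intervals to each section.
\end{proof}

\subsubsection{Controlled jump rates.}

The value algorithm also applies to the equation $V'=\mathcal G[V]$ of \cite{FRSZ}, where $\mathcal G[f](x)$ is a maximum or a minimum of $m_x$ generator rows applied to $f$, and $V(0)\in[0,1]^E$. Take $\psi=0$ and $\phi=1$, and define $\Lambda$ from the largest rate. After the change of time, $\mathcal G$ is $1$-Lipschitz and $I+\delta\mathcal G$ is nonexpansive, which is all that the error estimates use.

At level $j$, the optimal row for $p(i)$ changes at most $jm_x^2/2$ times under a fixed order for ties, and we add these indices to rule (c). The sign of $x$ changes at most $2jm_x$ times. Theorem \ref{theo:main} then holds with $n$ replaced by $2\sum_xm_x^2$. The lower bounds below concern stopping only.

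\section{Examples}\label{sec:examples}

In this section $T=1$, $\beta=0$ and $\phi\equiv1$. Every state but one has total jump rate $1$, and the remaining state is absorbing. In particular $\Lambda=2$.

\subsection{Networks of reflected integrals}

For a continuous function $a$ on $[0,1]$, let
\[
\Gamma[a](t)\coloneqq\max_{0\le s\le t}\int_s^ta .
\]
This is the Skorokhod reflection of the primitive of $a$. The function $y=\Gamma[a]$ is nonnegative and starts from $0$. Almost everywhere $y'\ge a$, with equality where $y>0$.

A \emph{network} consists of nodes arranged in layers $0,1,2,\dots$. Layer $0$ has a single node, with \emph{signal} $y_0(t)=1-t$. A node $i$ of layer $l\ge1$ has signal $y_i=\Gamma[a_i]$, where its \emph{input} is
\[
a_i=\sum_{i'\text{ in layer }l-1}\omega_{ii'}\,y_{i'}-b_i,\qquad\omega_{ii'}\ge0,\quad b_i\ge0.
\]
A \emph{gain} for layer $l$ is a number $B_l\ge1$ such that $\sum_{i'}\omega_{ii'}+b_i\le B_l$ for all its nodes. We set $\alpha_l\coloneqq(B_1\cdots B_l)^{-1}$ and $\alpha_0\coloneqq1$.

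To a network we associate an acyclic chain whose states are the nodes and two more states $\dagger$ and $o$. The state $o$ is absorbing, $\dagger$ jumps to $o$, and node $0$ jumps to $\dagger$. For a node $i$ of layer $l\ge1$, let
\[
Q(i,i')\coloneqq\omega_{ii'}/B_l,\qquad Q(i,\dagger)\coloneqq\alpha_lb_i,
\]
and send the rest of the unit rate to $o$. Let $\psi(\dagger)=0$ and $\psi=1/2$ elsewhere. Let $g=\psi$, except that $g=1$ at node $0$.

\begin{lemma}\label{lem:net}
For a node $i$ of layer $l\ge1$,
\begin{equation}\label{net}
V(t,i)=\tfrac12+\tfrac12\e^{-t}\alpha_l\,y_i(t),\qquad(V'-\Q V)(t,i)=\tfrac12\e^{-t}\alpha_l\,(y_i'-a_i)(t)\quad\text{a.e.}
\end{equation}
Moreover $V'\ge\Q V$ almost everywhere at all states, so it is optimal for the inf-player never to stop.
\end{lemma}
\begin{proof}
Set $u(t,o)=0$, $u(t,\dagger)=-1$ and $u(t,i)=\alpha_ly_i(t)$ for $i$ in layer $l\ge0$. Let $U\coloneqq(1+\e^{-t}u)/2$. By induction on the layers, $u\le1$ on $[0,1]$. Hence $U(t)\in\K$, and clearly $U(0)=g$. For $x\ne o$,
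\[
(U'-\Q U)(t,x)=\tfrac12\e^{-t}\Big(u'(t,x)-\sum_{x'\ne x}Q(x,x')u(t,x')\Big).
\]
This vanishes at $\dagger$ and at node $0$, and $U'-\Q U$ also vanishes at $o$. At any other node it equals $\frac12\e^{-t}\alpha_l(y_i'-a_i)$, which is nonnegative and vanishes where $U>\psi$. So $U$ solves \eqref{VI}, and $U=V$. The last statement follows from \eqref{DF}.
\end{proof}

\subsection{Multiplying pulses in one layer}

Each node below keeps only the tip of an incoming pulse and turns it into a much narrower pulse. We need $m$ nodes to do so at $m$ different times, with exactly the same outgoing shape. To achieve this with nonnegative weights, we carry a family of shapes whose convex hull contains the required translates.

Fix an integer $m\ge2$, and let $\eta\coloneqq10^{-3}$ and $\rho\coloneqq10^{-5}/m$. Define polynomials by
\[
F_0(s)\coloneqq-s(s+2),\qquad F_{j+1}(s)\coloneqq\kappa_j\int_\rho^{\rho(s+1)}F_j,\qquad\kappa_j\coloneqq\frac{-2}{\rho F_j(\rho)}.
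\]
The next lemma shows that $F_j(\rho)\neq0$. Thus $F_j$ has degree $j+2$, $F_j(0)=0$, $F_j'(0)=-2$, and
\begin{equation}\label{deriv}
\forall l\ge0,\qquad F_{j+1}^{(l+1)}(s)=\kappa_j\rho^{l+1}F_j^{(l)}\big(\rho(s+1)\big).
\end{equation}
The \emph{shapes of level $j$} are the $2(j+2)$ polynomials in
\[
\mathcal F_j\coloneqq\big\{F_j\pm\eta F_j^{(l)}:\ 1\le l\le j+2\big\}.
\]

\begin{lemma}\label{lem:shape}
For all $j$, we have $|\kappa_j\rho^2-1|\le\rho$. Every $F\in\mathcal F_j$ satisfies $|F-F_0|\le1/50$ and $|F'-F_0'|\le1/50$ on $[-4,4]$.
\end{lemma}
\begin{proof}
We show by induction that, on $[-4,4]$,
\[
|F_j''+2|\le20\rho\qquad\text{and}\qquad|F_j^{(l)}|\le3\quad\text{for all }l\ge2.
\]
This holds for $j=0$. If it holds for $j$, then $|F_j(\rho)+2\rho|\le3\rho^2/2$, which gives the bound on $\kappa_j$. For $|s|\le4$ we also have $|F_j'(\rho(s+1))+2|\le15\rho$. By \eqref{deriv}, $|F_{j+1}''+2|\le15\rho(1+\rho)+2\rho\le20\rho$, and the higher derivatives of $F_{j+1}$ are bounded by $3\rho(1+\rho)$. This completes the induction.

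Integrating from $0$ gives $|F_j'-F_0'|\le80\rho$, $|F_j-F_0|\le160\rho$ and $|F_j'|\le14$. It remains to note that $160\rho+14\eta<1/50$.
\end{proof}

The \emph{pulse} of a shape $F$ is $\pi_F(s)\coloneqq\max_{-4\le s'\le s}\int_{s'}^sF$ for $|s|\le4$, extended by $0$.

\begin{lemma}\label{lem:pulse}
Every pulse has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item It vanishes outside $[-3,2]$, is $9$-Lipschitz, and is at most $3/2$.
\item On $[-1,3/4]$ we have $\pi_F'=F$.
\item We have $\pi_F\le5/6$ outside $(-1,3/4)$, and $\pi_F\ge1.1$ on $[-1/10,1/10]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\pi_{F_0}$ equals $4/3-s^2-s^3/3$ on $[-2,1]$ and $0$ elsewhere. It is at most $4/3$, at least $0.63$ on $[-1,3/4]$, at most $2/3$ outside $(-1,3/4)$, and at least $1.32$ on $[-1/10,1/10]$. By Lemma \ref{lem:shape}, $|\pi_F-\pi_{F_0}|\le0.16$. This gives (iii), the bound $3/2$, and the positivity of $\pi_F$ on $[-1,3/4]$, which implies (ii). The support is as claimed because $F<-2$ on $[-4,-3]\cup[1,4]$ and $\pi_F(1)\le0.16$. Finally, $|F|\le9$ on $[-3,2]$.
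\end{proof}

The following proposition is the main step of the construction.

\begin{proposition}\label{prop:tip}
Let $G\in\mathcal F_{j+1}$ and $d\in\{0,\dots,m-1\}$. There are convex weights $(\lambda_F)_{F\in\mathcal F_j}$ and a number $b\in(1,2)$ such that the function
\[
s\mapsto\kappa_j\Big(\sum_{F\in\mathcal F_j}\lambda_F\pi_F(s)-b\Big)
\]
equals $G(s/\rho-20d)$ when $|s/\rho-20d|\le4$, and is negative for all other $s\in\R$.
\end{proposition}
\begin{proof}
Write $G=F_{j+1}\pm\eta F_{j+1}^{(l)}$, and let $\widetilde G(s)\coloneqq G(s/\rho-20d)$ and $a\coloneqq(20d-1)\rho$. Then $|a|\le\eta/5$. By \eqref{deriv} and Taylor's formula,
\[
\kappa_j^{-1}\widetilde G'(s)=\big(F_j\pm\eta\rho^lF_j^{(l)}\big)(s-a)=F_j(s)+\sum_{i=1}^{j+2}c_iF_j^{(i)}(s),
\]
where $c_i$ is the coefficient of $z^i$ in $\e^{-az}(1\pm\eta\rho^lz^l)$. Since $\sum_i|c_i|\le\e^{|a|}(1+\eta\rho)-1\le\eta$, the right-hand side is a convex combination $\sum_F\lambda_FF$ of shapes of level $j$.

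Let $\sigma\coloneqq\sum_F\lambda_F\pi_F$. By Lemma \ref{lem:pulse}(ii), there is a constant $b$ such that $\widetilde G=\kappa_j(\sigma-b)$ on $[-1,3/4]$, namely
\begin{equation}\label{bias}
b=\sigma(20d\rho)-G(0)/\kappa_j.
\end{equation}
Lemmas \ref{lem:shape} and \ref{lem:pulse} give $b\in(1,2)$, and hence $\sigma-b<0$ outside $(-1,3/4)$.

The window $W\coloneqq\{s:|s/\rho-20d|\le4\}$ lies in $[-1/10,1/10]$. It remains to see that $\widetilde G<0$ on $[-1,3/4]\setminus W$. By Lemma \ref{lem:shape}, $\sum_F\lambda_FF$ is positive on $[-1,-1/2]$ and decreasing on $[-1/2,3/4]$. So $\widetilde G$ first increases and then decreases on $[-1,3/4]$. Since $G(\pm4)<0<G(-1)$, it is negative at both ends of $W$ and positive at a point of $W$. The claim follows.
\end{proof}

Let $w_j\coloneqq\rho^{j+1}$. To a word $(d_1,\dots,d_j)$ of digits in $\{0,\dots,m-1\}$ we attach the \emph{centre}
\[
c(d_1,\dots,d_j)\coloneqq\tfrac34+20\sum_{i=1}^jd_iw_i\in[0.75,0.76].
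\]
Since $1/\rho$ is an integer larger than $m$, the centres of distinct words of length $j$ are at least $20w_j$ apart. For $F\in\mathcal F_j$ and a set $\mathcal W$ of words of length $j$, define the train of pulses
\[
Y_{F,\mathcal W}(t)\coloneqq\sum_{\mathbf d\in\mathcal W}\pi_F\Big(\frac{t-c(\mathbf d)}{w_j}\Big).
\]

\begin{proposition}\label{prop:tower}
Let $k\ge1$, and let $\Delta_1,\dots,\Delta_k$ be nonempty sets of digits. There is a network with at most $mk(k+5)+9$ nodes and layers $0,\dots,k+2$, whose last layer contains a node with signal
\[
Y_{F,\,\Delta_1\times\dots\times\Delta_{k-1}\times\{d\}}
\]
for every $F\in\mathcal F_k$ and $d\in\Delta_k$. One may take the gains $B_1=2$ and $B_{j+2}=\rho^{-(j+4)}$ for $0\le j\le k$, so that
\[
\alpha\coloneqq\alpha_{k+2}=\tfrac12\rho^{(k+1)(k+8)/2}.
\]
\end{proposition}
\begin{proof}
Each of the four shapes $F\in\mathcal F_0$ is a quadratic with leading coefficient $-1$. Hence there are $t_F\in[1/2,1]$ and $b_F\in[0,\rho^{-3}]$ with
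\[
\frac1{w_0}F\Big(\frac{t-3/4}{w_0}\Big)=2\rho^{-3}\Big(t_Ft-\frac{t^2}2\Big)-b_F.
\]
Put in layer $1$ a node with signal $\Gamma[y_0-(1-t_F)]=t_Ft-t^2/2$. Put in layer $2$ a node whose input is the displayed function. Its signal is $\pi_F((t-3/4)/w_0)$, the train of the empty word. The gains $2$ and $\rho^{-4}$ are valid for these layers.

Let $\mathcal W\coloneqq\Delta_1\times\dots\times\Delta_j$. Suppose that, for each $F\in\mathcal F_j$, the train $Y_{F,\mathcal W}$ is a sum of at most $m$ signals of layer $j+2$. For $G\in\mathcal F_{j+1}$ and $d\in\Delta_{j+1}$, add to the next layer a node with input
\[
\frac{\kappa_j}{w_{j+1}}\Big(\sum_{F\in\mathcal F_j}\lambda_FY_{F,\mathcal W}-b\Big),
\]
where $\lambda$ and $b$ come from Proposition \ref{prop:tip}. Within distance $4w_{j+1}$ of each centre $c$ of $\mathcal W\times\{d\}$, this input equals $w_{j+1}^{-1}G((t-c)/w_{j+1})$. Elsewhere it is negative. By Lemma \ref{lem:pulse}(i), the signal is back at $0$ at the end of each such window, so it equals $Y_{G,\mathcal W\times\{d\}}$. Summing over $d$ continues the induction.

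The new layer has at most $2(j+3)m$ nodes. The weights and the bias of each add up to at most $2(m+2)\rho^{-(j+4)}\le\rho^{-(j+5)}$.
\end{proof}

From now on we fix $F\in\mathcal F_k$, and write $\pi\coloneqq\pi_F$ and $w\coloneqq w_k$.

\subsection{Example 1: A state with many stopping intervals}

Take the network of Proposition \ref{prop:tower} with all digits allowed. Let $x$ be a node of its last layer with shape $F$. Its signal consists of $m^{k-1}$ pulses. We add to the chain an initial state $x_0$ which jumps to $x$ at rate $1$, with $\psi(x_0)=g(x_0)=0$. The other values are unchanged, $V'=\Q V$ at $x_0$, and $V(t,x_0)\ge(1-\e^{-t})/2$. There are at most $mk(k+5)+12$ states.

\begin{proposition}\label{prop:many}
In this game, if $\eps\le(10^5m)^{-(k+6)^2/2}$, every $\eps$-optimal region of the sup-player has size at least $m^{k-1}/2$.
\end{proposition}
\begin{proof}
Let $D$ be a region of size less than $m^{k-1}/2$, and let $\tau=h(D)$. By \eqref{DF}, the loss against an opponent who never stops is
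\[
V(1,x_0)-R_{1,x_0}(\tau,1)=\E_{x_0}\Big[(V-\psi)(1-\tau,X_\tau)\one_{\{\tau<1\}}+\int_0^\tau(V'-\Q V)(1-s,X_s)\,ds\Big].
\]
Both terms are nonnegative. We show that the loss is at least $\alpha w/100=\rho^{(k+1)(k+10)/2}/200$, which exceeds $\eps$. All times below are remaining times.

If $D_{x_0}$ meets $[0.7,1]$, then with probability at least $1/\e$ the player stops at $x_0$ and loses at least $1/4$. Assume that it does not. The windows $[c-w,c+4w]$ around the centres of the pulses of $x$ are disjoint, so one of them contains no endpoint of a component of $D_x$. This window is either contained in $D_x$ or disjoint from it.

In the first case, with probability at least $w/(5\e)$ the first jump occurs in $[c-w/10,c+w/10]$. The player then stops at once, and loses at least $1.1\,\alpha/(2\e)$ by \eqref{net} and Lemma \ref{lem:pulse}(iii). The product exceeds $\alpha w/100$.

In the second case, with probability at least $w/\e$ the first jump occurs in $[c+3w,c+4w]$ and the chain stays at $x$ until $c+2w$. On $[c+2w,c+3w]$, the signal of $x$ is $0$ and its input is at most $-7/w$. By \eqref{net}, the integral is then at least $7\alpha/(2\e)$. The product again exceeds $\alpha w/100$.
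\end{proof}

Let $M(n,\eps)$ be the least integer such that, in every game with at most $n$ states and $\Lambda\le2$, both players have $\eps$-optimal regions of size at most $M(n,\eps)$.

\begin{theorem}\label{theo:intervals}
In the range \eqref{range},
\[
\ln M(n,\eps)=(1+o(1))\sqrt{2\,\ln n\,\ln(1/\eps)}.
\]
For fixed $a\ge32$ and $n\to\infty$,
\[
n^{\sqrt{2a}-8-o(1)}\le M(n,n^{-a})\le n^{\sqrt{2a}+1+o(1)}.
\]
The lower bounds hold for one-player problems on acyclic chains in which $g$ and $\psi$ differ at one state.
\end{theorem}
\begin{proof}
The upper bounds follow from Corollary \ref{cor:regions}. For the lower bounds, apply Proposition \ref{prop:many} with $m\coloneqq\lfloor(n-12)/(k(k+5))\rfloor$. In the range \eqref{range}, take
\[
k\coloneqq\Big\lfloor\sqrt{2\ln(1/\eps)/\ln(10^5n)}\Big\rfloor-6.
\]
Then $k\to\infty$ and $\ln k=o(\ln n)$. Hence $\ln m\sim\ln n$ and $(k-1)\ln m\sim\sqrt{2\ln n\ln(1/\eps)}$. For $\eps=n^{-a}$, take $k\coloneqq\lceil\sqrt{2a}\rceil-7$. Then $(k+6)^2/2<a$, so the condition on $\eps$ holds for large $n$, and $k-1\ge\sqrt{2a}-8$.
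\end{proof}

\subsection{Example 2: Testing all assignments of a formula}

The Strong Exponential Time Hypothesis (SETH), which goes back to Impagliazzo \& Paturi \cite{IP}, is the following statement. For every $\theta<1$ there is a $q$ such that satisfiability of $q$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{\theta\nu})$.

\begin{theorem}\label{theo:SETH}
Consider the problem of computing $V(1,x)$ within $\eps$, for a given state $x$ and a rational $\eps$ written in binary. Restrict it to acyclic chains with total jump rates at most $1$, with $T=1$, $\beta=0$, $\phi\equiv1$, and $g=\psi$ at all states but one.
\begin{enumerate}[label=\textup{(\roman*)}]
\item This problem is NP-hard.
\item Under SETH, for every $c<\sqrt2$, it cannot be solved in time $N^{O(1)}\exp\big(c\sqrt{\ln n\ln(1/\eps)}\big)$. This remains true for families of instances in the range \eqref{range}.
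\end{enumerate}
\end{theorem}
\begin{proof}
Fix $q\ge3$, and take a $q$-CNF formula with $\nu=\mu k$ variables and $C$ distinct clauses, so that $C=O(\nu^q)$. Let $m=2^\mu$, and identify the words of length $k$ with the assignments.

The assignments which give prescribed values to the variables of a clause form a product $\Delta_1\times\dots\times\Delta_k$. Those which satisfy the clause thus form a disjoint union of at most $2^q$ products. Build the network of Proposition \ref{prop:tower} for each of these products and each clause, with a common node $0$. A sum of at most $2^qCm$ signals of the last layer is then
\[
Y(t)=\sum_{\mathbf d}\#\{\text{clauses satisfied by }\mathbf d\}\ \pi\Big(\frac{t-c(\mathbf d)}w\Big).
\]
Let $\pi^*\coloneqq\max\pi\in[1.1,1.5]$. Add two layers of one node each, with gains $2^{q+1}Cm$ and $1$, and with signals
\[
z\coloneqq\Gamma\big[Y-(C-\tfrac12)\pi^*\big],\qquad\Gamma[z](t)=\int_0^tz.
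\]
Let $x$ be the last node, and set $\eps\coloneqq\rho\alpha w^2/(2^{q+3}C^3)$.

If the formula is unsatisfiable, then $Y\le(C-1)\pi^*$, so $z=0$ and $V(1,x)=1/2$. Suppose that it is satisfiable. Since $\pi$ is $9$-Lipschitz, the input of $z$ is at least $1/4$ on an interval of length $w/(18C)$. Hence $\int_0^1z\ge w^2/(2592\,C^2)$, and \eqref{net} gives
\[
V(1,x)-\frac12\ge\frac1{2\e}\cdot\frac{\alpha}{2^{q+1}Cm}\cdot\frac{w^2}{2592\,C^2}\ge8\eps.
\]

We now make the data rational. Each $F_j$ is obtained by iterating its defining integral without the factors $\kappa_i$ and normalizing once at the end. Its coefficients therefore have length polynomial in $k$ and $\mu$. So do the weights $\lambda_F$: give mass $|c_i|/\eta$ to the shape of order $i$ with the sign of $c_i$, and split the remaining mass equally between $F_j\pm\eta F_j'$.

The only numbers which may be irrational are $\pi^*$ and the biases \eqref{bias}. They are rational combinations of maxima of rational polynomials on intervals, and can be approximated in time polynomial in their description and the number of bits required. They enter only the rates $Q(i,\dagger)$. We round these rates down by at most $\eps/2$ and add the difference to $Q(i,o)$. By Lemma \ref{lem:stab}, the value changes by at most $\eps$. An $\eps$-approximation of the new value is thus at most $1/2+2\eps$ in the unsatisfiable case, and at least $1/2+6\eps$ in the satisfiable case.

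The instance is built in time polynomial in $\nu$ and $m$. Its parameters satisfy
\[
n=O(Cmk^2),\qquad\ln(1/\eps)=\big(\tfrac12k^2+O(k)\big)\ln(10^5m)+O(\ln C).
\]
With $q=3$ and $\mu=1$ the reduction is polynomial, which proves (i).

For (ii), add $O(\sqrt\nu)$ unused variables so that $\nu=k^2$, and take $\mu=k$. We may add isolated states to ensure $n\ge m$. Then $N=2^{O(k)}$ and
\[
\ln n=(1+o(1))\,k\ln2,\qquad\ln(1/\eps)=(1+o(1))\,\tfrac12k^3\ln2,
\]
so \eqref{range} holds. An algorithm as in (ii) would decide satisfiability in time $2^{(c/\sqrt2+o(1))\nu}$ for every fixed $q$. Since $c/\sqrt2<1$ does not depend on $q$, this contradicts SETH.
\end{proof}

On the instances used for (ii), the algorithm of Theorem \ref{theo:main} runs in time $2^{(1+o(1))\nu}$, which matches the lower bound.

\end{document}
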